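# A Square-Root Law for Single-Pass Submodular Timeline Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular timeline summarization selects at most $\ell$ out of $D$ dates, and at most $k$ sentences for each, so as to maximize a monotone submodular function. Offline, a constant fraction of the optimum can be guaranteed. We study what remains possible when the corpus is read only once, in arbitrary order. Let $h$ be the largest integer with $h\le k$ and $h^h\le D/\ell$. We give a randomized single-pass algorithm with guarantee $\Omega(1/\sqrt h)$ and memory nearly linear in $Dk$. This is optimal up to an absolute constant: for fixed $k$ and $D/\ell$ and growing $\ell$, doing better requires memory exponential in $D$. For large $k$ and sufficiently large $D/\ell$ we also find the leading constant. The best guarantee with memory polynomial in $D$, $k$ and $\ell$ is then $(1-o(1))\sqrt{2/k}$, and a deterministic polynomial-time algorithm attains it.

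## 1 Introduction

News about a long-running event accumulates over months. *Timeline summarization* (TLS) condenses it into short summaries for a few dates. Martschat and Markert (2018) formulate TLS as maximizing a monotone submodular function under two constraints: at most $\ell$ dates, and at most $k$ sentences per date. They prove that the greedy algorithm obtains a $1/(k+1)$ fraction of the optimum. Their aim is to carry over the scalability and the guarantees of submodular *multi-document summarization* (MDS; Lin and Bilmes, 2011).

Submodular MDS scales in a strong sense. One pass over the corpus, with memory close to the size of the summary, gives almost half of the optimum (Badanidiyuru et al., 2014). TLS would seem well suited to such processing, because articles are published one after another. However, a sentence is dated by the day it *mentions*, so an article may add candidates to any earlier day. We therefore ask: *How good a timeline can be guaranteed when the corpus is read once and cannot be stored?*

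The answer depends on the daily summary length $k$ and on $\ell/D$, the fraction of the $D$ available days that the timeline may use. Martschat and Markert call this fraction the *spread*. Define
$$h=\max\{j\in\{1,\dots,k\} : j^j\le D/\ell\}.$$
For large $D/\ell$, the number $h$ has the order of $\min\{k,\ \log(D/\ell)/\log\log(D/\ell)\}$. Our contributions, all for worst-case monotone submodular objectives and arrival orders, are as follows (see also Table 1).

- We give a randomized single-pass algorithm with guarantee $\Omega(1/\sqrt h)$. Up to logarithmic factors, it stores one summary per day (Section 3).
- We give a deterministic single-pass algorithm with guarantee $(1-O(k^{-1/6}))\sqrt{2/k}$ for large $k$, using memory nearly linear in $Dk\ell$ (Section 4).
- We prove matching lower bounds for fixed $k$ and spread and growing $\ell$ (Section 5). A guarantee of $14/\sqrt h$ needs memory exponential in $D$. If the spread is small enough in terms of $k$, so does a guarantee of $\sqrt{2/k}$.
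- We show that a loss of order $\sqrt k$ occurs already for concept coverage. We also show that, for general objectives, no polynomial-size part of the corpus preserves a constant guarantee for every later choice of dates (Section 5).

| Setting | Memory | Best guarantee |
|---|---|---|
| offline, polynomial time | whole corpus | $\Theta(1)$ |
| one pass, sorted by date | $\tilde O(k\ell)$ | $\Theta(1)$ |
| one pass, any order | $o(D)$, for fixed $k,\ell$ | $\Theta(1/k)$ |
| one pass, any order | from $\tilde O(Dk)$ to $2^{o(D)}$ | $\Theta(1/\sqrt h)$ |
| same, large $k$ and small spread | from $\tilde O(Dk\ell)$ to $2^{o(D)}$ | $(1-o(1))\sqrt{2/k}$ |

*Table 1: Overview. The first three rows follow from known techniques. The last two are our results, with lower bounds for fixed $k$ and spread and growing $\ell$. $\tilde O$ hides logarithmic factors.*

## 2 Single-Pass Timeline Summarization

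### 2.1 Task Definition and Notation

Let $V$ be a set of $n$ possible sentences, and let $d(x)\in[D]=\{1,\dots,D\}$ be the date of $x\in V$. The objective $f\colon 2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$ for the *gain* of $A$ given $B$.

Given a corpus $U\subseteq V$ and positive integers $k$ and $\ell\le D$, a *timeline* is a set $S\subseteq U$ with at most $\ell$ dates and at most $k$ sentences of each date. We denote an optimal timeline by $O$, its sentences of date $d$ by $O_d$, and its value by $\mathrm{OPT}$. We may assume $\mathrm{OPT}>0$.

A *single-pass algorithm* knows $n,D,k,\ell$. It receives the sentences of $U$ with their dates, in an order fixed in advance, and must output a timeline $S$. It has *guarantee* $\alpha$ if $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ on every input.

Our algorithms evaluate $f$ only on sentences that they currently hold. We count their memory in *words*, each holding a sentence or a number. Our lower bounds count the *bits* kept between arrivals. They hold even if the algorithm knows $V$, $d$ and $f$ in advance, has unlimited time, and can read a random string for free. In the hard instances, sentences and values of $f$ take $O(\log n)$ bits.

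### 2.2 Relation to Streaming MDS

We use two tools from streaming submodular maximization.

**Matroid constraints.** Chakrabarti and Kale (2015) give a deterministic single-pass algorithm, which we call CK, for maximizing a monotone submodular function over a matroid of rank $r$. It uses $O(r)$ words and has guarantee $1/4$.

**Guessing the optimum.** We describe algorithms as if they knew a number $\tau$ with
$$\frac{\mathrm{OPT}}{16k\ell}<\tau\le\frac{\mathrm{OPT}}{8k\ell}.\tag{1}$$
The method of Badanidiyuru et al. (2014) removes this assumption at the cost of a factor $O(\log(2k\ell))$ in memory (Appendix A.1). All stated memory bounds include this factor.

Standard arguments now give three baselines. All proofs are in the appendix.

**Lemma 1.**

*(a) In any order, $O(\ell)$ words suffice for a guarantee of $1/(4k)$.*

*(b) If the sentences of each date arrive consecutively, $O(k\ell\log(2k\ell))$ words suffice for a guarantee of $1/16$.*

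*(c) In arbitrary order, for fixed $k\ge2$ and $\alpha>1/k$, a guarantee of $\alpha$ needs $\Omega(D/\ell)$ bits.*

By (c), improving on $1/k$ requires memory that grows with the number of days. This is a mild demand, since days are far fewer than sentences. One might hope that a shortlist for every day restores the following offline guarantee, which is a special case of greedy selection with an approximate oracle (Goundan and Schulz, 2007; Calinescu et al., 2011).

**Lemma 2.** *If the corpus is stored, a timeline of value at least $\mathrm{OPT}/3$ can be computed in polynomial time.*

The obstacle is that a sentence may be redundant because of *other* dates. When it arrives, we do not know which dates will accompany it.

## 3 Sampling the Context

We judge each sentence against a random sample of what has been stored for the other dates. A date that keeps producing new content is sampled with increasing probability.

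### 3.1 Definition of the Algorithm

Let $q=\lceil\sqrt h\rceil+1$, and let $p$ be the least positive integer with $q^p\ge D/\ell$. Put
$$\theta=k\tau/q,\qquad \rho_j=q^{\,j-p-1}\quad(j\in[p]).$$
Then $\sum_j\rho_j\le1$, $D\rho_1\le\ell$ and $\rho_p=1/q$.

Each date owns $p$ initially empty *blocks* of sentences, which are filled and *closed* in order. Block $j$ has *rate* $\rho_j$. The first block that is not closed is the *open* block of the date. A date is *promoted* once all its blocks are closed.

The *random context* $R$ is obtained as follows. Independently for each date, pick at most one block, each with probability equal to its rate, and take the union of the picked blocks. Let $R_{-d}$ be $R$ without the sentences of date $d$.

> **Algorithm 1.** When a sentence $x$ of date $d$ arrives:
>
> 1. If $d$ is promoted, pass $x$ to a shared instance of CK for the partition matroid "at most $k$ sentences per date", and skip the remaining steps.
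> 2. Let $B$ be the open block of $d$. Estimate $g(x)=\mathbb E f(x\mid B\cup R_{-d})$ by the mean $\hat g(x)$ of $\lceil512k^2\ell^2\ln(4n)\rceil$ fresh samples.
> 3. If $\hat g(x)\ge\tau$, add $x$ to $B$. If now $\sum_{y\in B}\hat g(y)\ge\theta$, close $B$.
>
> At the end, apply Lemma 2 to the union of all blocks and the output of CK.

### 3.2 Performance Guarantee

**Theorem 1.** *For all $k$ and $\ell\le D$, every monotone submodular objective and every arrival order, Algorithm 1 has guarantee $\Omega(1/\sqrt h)$, with an absolute constant. It runs in polynomial time and uses $O(Dk\log(2D/\ell)\log(2k\ell))$ words.*

If many blocks close, a sample of them already contains a good timeline. Otherwise few dates are promoted, and the context has small value. Each discarded optimal sentence is then accounted for by the context and by one block of its own date. The blocks needed for an optimal date hold only $O(\sqrt h)$ daily summaries.

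## 4 Sharpening the Constant

We now aim at the exact leading constant in terms of $k$. We replace the single threshold by thresholds that decrease linearly, and we try several slopes at once.

### 4.1 Definition of the Algorithm

Put
$$\delta=k^{-1/6},\qquad u=\lceil k^{1/3}\rceil,\qquad J=\lceil2\sqrt{2k}/u\rceil,\qquad \lambda=\sqrt{2k}-u/2-1.$$
We assume that $k$ is large enough that $\lambda\ge1$ and $Ju\le k-1$.

**Slots and prices.** There are $\ell$ *slots*, each of which can hold one daily summary. Each slot has a *level* in the grid $\{\tau(1+\delta)^i:i\ge0\}$. Initially all slots are empty and have level $\tau$. The *slot of date $d$* is the slot holding a summary of $d$ if there is one, and a slot of minimum level otherwise. The *price* of $d$ is $1+\delta$ times the level of this slot. The *context* $C$ is the union of all summaries ever placed in a slot.

**Ladders.** Each date has $J$ initially empty lists $L_1,\dots,L_J$, called *ladders*. Ladder $L_j$ is *full* if it has $ju$ sentences. We also regard $L_0=\emptyset$ as a full ladder. The *pool* of a date consists of all sentences ever put on one of its ladders.

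> **Algorithm 2.** When a sentence $x$ of date $d$ arrives, let $\theta$ be the price of $d$ and $w=\theta/\lambda$.
>
> 1. Append $x$ to every ladder $L_j$ of $d$ that is not full and satisfies
> $$f(x\mid C\cup L_j)\ge w\Big(1-\frac{|L_j|}{ju}\Big).$$
> 2. For every full ladder of $d$, including $L_0$, form a *candidate* $Z$. Start from the ladder, and repeatedly add a sentence from the pool of $d$ with largest gain given $C\cup Z$. Stop when $|Z|=k-1$ or the pool is exhausted.
> 3. If some candidate has $f(Z\mid C)\ge\theta$, *commit* one such candidate. Replace the content of the slot of $d$ by $Z\cup\{x\}$, and set its level to the largest grid value not exceeding $f(Z\cup\{x\}\mid C)$. Then add $Z\cup\{x\}$ to $C$ and empty the ladders of all dates. Pools are kept.
>
> At the end, output the union of the slots.

### 4.2 Performance Guarantee

**Theorem 2.** *For all sufficiently large $k$, all $\ell\le D$, every monotone submodular objective and every arrival order, Algorithm 2 has guarantee $(1-O(k^{-1/6}))\sqrt{2/k}$. It is deterministic, runs in polynomial time and uses $O(Dk\ell\log^2(k\ell))$ words.*

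The constant has a simple origin. A full ladder of length $m$ is worth about $mw/2$. A ladder of this length can reject a sentence whose gain stays above $w$ only if some sentence on it keeps a gain above $w/m$. As long as such sentences exist, they fill the rest of a candidate with value about $kw/m$. The candidate collects both amounts, and $m/2+k/m\ge\sqrt{2k}$.

## 5 Hiding Redundancy

We now show that the square root cannot be avoided. We first construct an objective with exponentially many sets of dates whose content is mostly shared. Each such set has its own few sentences that avoid the shared content. We then arrange the stream so that the relevant set of dates is revealed only after these sentences have passed.

### 5.1 Definition of Gadgets

**Definition 1.** Let $Q$ be a finite set, and let $\mathcal K$ be a set of $N$ *keys*. Each key $c$ comes with a word $(c_1,\dots,c_\ell)\in Q^\ell$. For $X\subseteq[\ell]\times Q\times\mathcal K$, let $\mathrm{off}_c(X)$ be the number of pairs $(a,z)$ with $z\ne c_a$ that occur as the first two entries of a triple in $X$.

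An *$(m,H,\varepsilon)$-gadget* is a monotone submodular function $F$ on the subsets of $[\ell]\times Q\times\mathcal K$, with $F(\emptyset)=0$, such that for every key $c$:

- **(G1)** single triples have value at most $m$, and $F(\{(a,c_a,c):a\in[\ell]\})=m\ell$;
- **(G2)** if no triple in $X$ has key $c$, then $F(X)\le\varepsilon m\ell+(1+\varepsilon)|X|+H\cdot\mathrm{off}_c(X)$.

Think of $(a,z)$ as a date. On the dates $(a,c_a)$, a sentence with key $c$ contributes $m$, whereas other sentences contribute about $1$ beyond a small shared amount.

**Lemma 3.**

*(a) For all integers $m,t\ge2$ and $\ell\ge1$ there is an $(m,\ m(m-1)/2,\ 2/t)$-gadget with $|Q|=6mt^2$ and $N=2^{\lfloor\ell/(mt^2)\rfloor+1}$.*

*(b) Fix an integer $m\ge2$ and $\varepsilon\in(0,1)$. For every large integer $v$ there is an $(m,m^2,\varepsilon)$-gadget that is a multiple of an unweighted coverage function, with $\ell,|Q|=v^{O(1)}$ and $N=2^{\Theta(v)}$.*

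One gadget is not enough, because an algorithm can choose other dates and collect the amount $H$ on each. We therefore use several rounds, in which each date can collect it in only one round.

**Lemma 4.** *Take an $(m,H,\varepsilon)$-gadget and $p\in[k]$. Let $b=\lfloor k/p\rfloor$, let $D\ge\ell|Q|^p$, and put*
$$\beta=\varepsilon+\frac{(1+\varepsilon)k}{pbm}+\frac H{pm}.$$
*There is a monotone submodular objective on $n=pb\,\ell|Q|^pN$ dated sentences for which every single-pass algorithm with guarantee $\alpha>\beta$ needs at least $(\alpha-\beta)^2N/(8p^2)$ bits. If the gadget is a multiple of an unweighted coverage function, so is the objective.*

### 5.2 Lower Bounds

**Theorem 3.** *Fix $k$. The following bounds hold for randomized single-pass algorithms in arbitrary order. Constants in the bounds on memory and on $D$ may depend on $k$ and $\Lambda$.*

*(a) Fix an integer $\Lambda\ge1$ and let $D=\Lambda\ell$. As $\ell\to\infty$, a guarantee of $14/\sqrt h$ for all monotone submodular objectives needs $2^{\Omega(D)}$ bits.*

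*(b) There is $\Lambda_k=2^{O(k\log 2k)}$ such that, for $\Lambda\ge\Lambda_k$, the same holds for a guarantee of $\sqrt{2/k}$.*

*(c) For $k\ge2$ there is an infinite family of instances with unweighted coverage objectives and $D=(\log n)^{O(1)}$ on which a guarantee of $(2+1/k)/\sqrt k$ needs $\Omega(n/D)$ bits.*

Parts (a) and (b) match Theorems 1 and 2. Their hard instances have only $D=\Theta(\log n)$ dates, and the bound is $\Omega(n/\log n)$ bits. Hence even memory $n^{0.99}$ does not improve on the order of Theorem 1.

### 5.3 Application to Pipelined Date Selection

Some TLS systems select dates in a separate stage (e.g. Gholipour Ghalandari and Ifrim, 2020). Martschat and Markert (2018) mention this as a possible extension of their framework. Our gadget shows that, in the worst case, the corpus cannot be reduced to shortlists before that stage, even offline.

**Corollary 1.** *Fix $\alpha>0$ and let $k=1$. For every $\ell$ there are a corpus with $D=O(\ell)$ dates and a monotone submodular objective with the following property. Suppose that a subcorpus contains, for every set of $\ell$ dates, a timeline on these dates with at least $\alpha$ times the best value attainable on them. Then it has $2^{\Omega(\ell)}$ sentences. The constants depend on $\alpha$.*

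## 6 Related Work

Martschat and Markert (2018) show that timelines form a $k$-system. The single-pass algorithm of Haba et al. (2020) for $k$-systems therefore gives $\Omega(1/(k^2\log k))$, and the matroid reduction in Lemma 1(a) gives $\Omega(1/k)$. We know of no earlier single-pass guarantee of larger order for timelines. Offline, Cellinese et al. (2018) obtain constant guarantees for a related two-level problem with a shared budget.

For a cardinality constraint, the single-pass threshold is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2023). For a matroid and memory nearly linear in the rank, it is $0.3178\ldots$ (Feldman et al., 2022; Hajiaghayi et al., 2026). In both cases one pass costs a constant factor. For timelines the cost is unbounded, even with far more memory.

We build on several ideas from this literature. The replacement rule for slots follows Chakrabarti and Kale (2015). Feldman et al. (2022) evaluate arriving elements against a fractional solution, as Algorithm 1 does. Hiding one valuable element among interchangeable ones with decreasing gains is the basis of the lower bounds of Huang et al. (2020) and Feldman et al. (2023). Hajiaghayi et al. (2026) also present one element for each guess of a key that is disclosed later. The information argument in Lemma 4 is the usual one for the chained index problem (Cormode et al., 2019; Feldman et al., 2023).

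Lowering the value of very many almost disjoint sets, and truncating to preserve submodularity, is an idea of Balcan and Harvey (2018). Lemma 3(a) does this while retaining the full value of one designated transversal of each set. The grid in Lemma 3(b) resembles constructions for streaming matchings (Kapralov, 2013). Square-root losses are also known for composable core-sets (Indyk et al., 2014). There, each part of the data is summarized in isolation, a restriction that our lower bounds do not impose.

## 7 Conclusions

For general monotone submodular objectives in arbitrary order, reading the corpus once costs a factor $\Theta(\sqrt h)$, unless memory is exponential in the number of days. For large $k$ and small spread, this factor is $(1+o(1))\sqrt{k/2}$. The loss comes from the interleaving of dates, since it drops to a constant when sentences arrive sorted by date.

These are worst-case asymptotic results. They do not determine the best guarantee for a small value such as $k=2$, and our hard objectives are not the particular ones used in the experiments of Martschat and Markert. The exact constant for coverage objectives and the benefit of a second pass remain open.

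## A Proofs

### A.1 Guessing the Optimum

Let $\Delta$ be the largest value of a single sentence seen so far, including the current one. We run one copy of the algorithm for every power of two $\tau\in[\Delta/(16k\ell),\,k\Delta]$, and drop copies that fall below this interval.

In Algorithms 1 and 2, a copy with $\tau>k\Delta$ has stored no sentence. In the algorithm for Lemma 1(b), such a copy has accepted no date, and its state does not depend on $\tau$. One representative therefore stands for all these copies, and is cloned when the interval moves up.

Since $\Delta\le\mathrm{OPT}$, the copy satisfying (1) is never dropped. At the end $\mathrm{OPT}\le k\ell\Delta$, so this copy is present. We return the best output of the $O(\log(2k\ell))$ copies.

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1(a).** Run CK on the matroid of sets with at most $\ell$ sentences and at most one per date. Its independent sets are timelines. The set $O$ is a union of $k$ of them, so one has value at least $\mathrm{OPT}/k$.

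**Lemma 1(b).** Maintain a timeline $T$. While a date is being read, run CK for $f(\cdot\mid T)$ with cardinality bound $k$. Add the result to $T$ if its gain is at least $k\tau$ and $T$ has fewer than $\ell$ dates.

If $\ell$ dates are accepted, then $f(T)\ge k\ell\tau\ge\mathrm{OPT}/16$. Otherwise, for the final $T$, the gain $f(O_d\mid T)$ is at most $4k\tau$ if $d$ was rejected, and at most four times the gain of $d$ if it was accepted. Hence $\mathrm{OPT}\le5f(T)+4k\ell\tau\le5f(T)+\mathrm{OPT}/2$.

**Lemma 1(c).** Suppose that $k$ players hold subsets of $[r]$ that are either pairwise disjoint, or share one element and are otherwise disjoint. Distinguishing these cases by a one-way randomized protocol with bounded error takes $\Omega(r/k)$ bits in total (Chakrabarti et al., 2003).

Let $r=\lfloor D/\ell\rfloor$, give each element of $[r]$ its own $\ell$ dates, and let $f(S)=|S|$. Each player streams one new sentence for every date of each of its elements. In the first case, all timelines have value at most $\ell$. In the second case $\mathrm{OPT}=k\ell$, so the output has value above $\ell$ with probability at least $\alpha-1/k$. A constant number of parallel runs distinguishes the cases. ∎

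**Lemma 2.** Start with $T=\emptyset$ and perform $\ell$ rounds. In each round, greedily compute a summary of at most $k$ sentences for every unused date, with objective $f(\cdot\mid T)$. Add the best one to $T$ and mark its date as used. Each summary is optimal for its date up to a factor $1-1/e>1/2$ (Nemhauser et al., 1978).

Assign each date of $O$ that gets used to the round in which it is used. Assign the other dates of $O$ to distinct remaining rounds. Every date $d$ is available in its round, so the gain of that round is at least $f(O_d\mid T)/2$ for the final $T$. Summing gives $\mathrm{OPT}\le f(T)+2f(T)$. ∎

### A.3 Proof of Theorem 1

**Memory.** Every accepted sentence has estimate at least $\tau$, so a block holds at most $\lceil k/q\rceil\le k$ sentences. There are $Dp\le D\log_2(2D/\ell)$ blocks, and CK uses $O(Dk)$ words. Together with Appendix A.1, this gives the memory bound.

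**Estimates.** Consider the copy satisfying (1). All samples lie in $[0,16k\ell\tau]$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all estimates satisfy $|\hat g(x)-g(x)|\le\tau/2$. Fix such a run. Then
$$\tfrac12\hat g(x)\le g(x)\le\tfrac32\hat g(x)\ \text{ if $x$ was accepted},\qquad g(x)\le\tfrac32\tau\ \text{ if $x$ was rejected}.\tag{2}$$

Let $W$ be the best value of a timeline among the sentences stored at the end. We show that $W\ge\mathrm{OPT}/(64q)$. If $W\ge\ell\theta/4$, this follows from (1). We therefore assume $W<\ell\theta/4$.

**Closed blocks.** Draw $R$ from the final blocks. For an accepted sentence $x$, let $\rho(x)$ be the rate of its block. Write $f(R)$ as a sum of gains in order of arrival. Conditioned on $x\in R$, the expected gain of $x$ is exactly $g(x)$. Hence
$$\mathbb Ef(R)=\sum_{x\text{ accepted}}\rho(x)g(x).\tag{3}$$

Let $G$ be the part of this sum that comes from closed blocks, and let $\mu$ be the total rate of these blocks. By (2), $G\ge\mu\theta/2$.

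Let $R'$ be the union of the closed blocks picked for $R$. The same expansion and submodularity give $\mathbb Ef(R')\ge G$. The set $R'$ has at most $k$ sentences per date, and its expected number of dates is $\mu$. Splitting its dates into groups of at most $\ell$ gives $\mathbb Ef(R')\le(1+\mu/\ell)W$. Thus
$$\mu\theta/2\le G\le(1+\mu/\ell)W<(\ell+\mu)\theta/4.$$
It follows that $\mu<\ell$ and $G\le2W$.

**Open blocks.** The open blocks with index $1$ have total rate at most $D\rho_1\le\ell$. Every other open block has $q$ times the rate of its closed predecessor. The total rate of open blocks is therefore at most $(q+1)\ell$. By (2), the values $g(x)$ in an open block sum to at most $3\theta/2$. Since $q\ge2$, equation (3) gives
$$\mathbb Ef(R)\le2W+\tfrac32(q+1)\ell\theta\le2W+\tfrac94k\ell\tau.\tag{4}$$

**Late sentences.** Let $O^+$ consist of the sentences of $O$ that were passed to CK. Each promoted date contributes at least $1/q$ to $\mu$, so fewer than $q\ell$ dates are promoted. The output of CK is thus a union of $q$ timelines. Since $O^+$ is independent in the partition matroid,
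$$f(O^+)\le4qW.\tag{5}$$

**Early sentences.** Let $O^-=O\setminus O^+$. For each $x\in O^-$, take the block of its date that was open when $x$ arrived. Let $Y$ be the union of the final contents of these blocks. By (2) and submodularity, $\mathbb Ef(x\mid R\cup Y)\le\frac32\tau$ for every rejected $x\in O^-$. Accepted sentences of $O^-$ lie in $Y$.

We claim that $\min\{k,p\}\le2q^2$. Note that $q^2\ge h+1$, which settles the case $h=k$. If $h<k$, then $q^{2(h+1)}\ge(h+1)^{h+1}>D/\ell$, so $p\le2(h+1)\le2q^2$.

The set $Y$ has at most $\ell$ dates. On each it has at most
$$\min\{k,p\}\,(k/q+1)\le(2q+1)k$$
sentences. Hence $f(Y)\le(2q+1)W$, and
$$f(O^-)\le\mathbb Ef(R)+(2q+1)W+\tfrac32k\ell\tau.\tag{6}$$

**Conclusion.** Combining (4), (5) and (6) with (1) yields
$$\mathrm{OPT}\le(6q+3)W+\tfrac{15}4k\ell\tau\le(6q+3)W+\tfrac12\mathrm{OPT}.$$
So $W\ge\mathrm{OPT}/(15q)$, which is more than we claimed. Lemma 2 loses a factor $3$, the run is accurate with probability at least $1/2$, and $q\le3\sqrt h$. The guarantee is therefore at least $1/(1152\sqrt h)$. ∎

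### A.4 Proof of Theorem 2

A date holds at most one slot, and a slot holds at most $k$ sentences. The output is therefore a timeline.

Every commit raises a level by a factor of at least $1+\delta$. Prices never decrease: levels and their minimum do not decrease, and a date can lose its slot only when that slot has minimum level.

Between two commits, the context and all prices are constant. Summing the thresholds in Step 1 shows that a full ladder satisfies
$$f(L_j\mid C)\ge juw/2\tag{7}$$
for the current $C$ and $w$. From now on, $C$ denotes the final context and $\theta_d$ the final price of $d$.

**Lemma 5.** *For every date $d$, we have $f(O_d\mid C)\le(k/\lambda+2J/\delta)\,\theta_d$.*

*Proof.* A sentence that triggers a commit lies in $C$. Consider any other sentence $x$ of date $d$. After Step 1 for $x$, the ladder $L_J$ is not full, since otherwise (7) and $Ju/2\ge\lambda$ would force a commit. The *type* of $x$ is $(\theta,j)$, where $\theta$ is the price at its arrival and $j\ge1$ is the least index such that $L_j$ is not full after Step 1.

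Fix a type $(\theta,j)$ that occurs, and put $w=\theta/\lambda$. Consider the last sentence of date $d$ with this type. Let $C^*$ and $P^*$ be the context and the pool in its Step 2, and let $Z$ be the candidate formed from the full ladder $L_{j-1}$. No commit occurred, so $f(Z\mid C^*)<\theta$.

We claim that
$$f(y\mid C^*\cup Z)\le\frac w{ju}\qquad\text{for all }y\in P^*.\tag{8}$$
If not, the pool was not exhausted, and each of the $k-1-(j-1)u$ greedy additions had gain above $w/(ju)$. With (7), this gives
$$\frac{f(Z\mid C^*)}w\ge\frac{(j-1)u}2+\frac{k-1-(j-1)u}{ju}\ge\frac{ju}2+\frac k{ju}-\frac u2-1\ge\lambda,$$
a contradiction.

Now let $x$ be any sentence of date $d$ with this type. If $x$ was appended to $L_j$, then $x\in P^*$, and (8) gives $f(x\mid C\cup Z)\le w$. Otherwise $x$ failed the test of Step 1 against the content $L\subseteq P^*$ that $L_j$ had at that time. By submodularity and (8),
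$$f(x\mid C\cup Z)\le f(L\mid C\cup Z)+f(x\mid C\cup Z\cup L)\le\frac{|L|w}{ju}+w\Big(1-\frac{|L|}{ju}\Big)=w.$$

Let $Y$ be the union of the sets $Z$ over all types. Every sentence of date $d$ has gain at most $\theta_d/\lambda$ given $C\cup Y$. The prices that occur lie on the grid and are at most $\theta_d$, so they sum to at most $\theta_d(1+\delta)/\delta\le2\theta_d/\delta$. Each price has at most $J$ types, so $f(Y\mid C)\le2J\theta_d/\delta$. The lemma follows from $f(O_d\mid C)\le f(Y\mid C)+k\theta_d/\lambda$. ∎

**Guarantee.** Let $G$ be the sum of the final levels, and let $T$ be the output. When a summary in $T$ was committed, its gain given all earlier commits was at least its level. By submodularity and (1),
$$f(T)\ge G-\ell\tau\ge G-\mathrm{OPT}/(8k).$$

The gain of each commit is at most $1+\delta$ times the level it sets, and the levels of a slot grow geometrically. Hence $f(C)\le(1+\delta)^2G/\delta\le4G/\delta$.

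Match each date of $O$ that holds a slot to this slot, and match the other dates of $O$ to distinct remaining slots. This shows that the final prices of the dates of $O$ sum to at most $(1+\delta)G$. By Lemma 5,
$$\mathrm{OPT}\le f(C)+\sum_df(O_d\mid C)\le\Big(\frac4\delta+(1+\delta)\Big(\frac k\lambda+\frac{2J}\delta\Big)\Big)G.$$
We have $k/\lambda=(1+O(k^{-1/6}))\sqrt{k/2}$ and $J/\delta=O(k^{1/3})$. The factor in front of $G$ is thus $(1+O(k^{-1/6}))\sqrt{k/2}$, which proves the guarantee.

**Memory.** In every live copy, levels are at most $k\Delta\le16k^2\ell\tau$. There are therefore $O(\ell\delta^{-1}\log(k\ell))$ commits. From one commit to the next, each pool grows by at most $J^2u=O(k^{2/3})$ sentences. The context consists of pool sentences and at most one further sentence per commit. Including the slots, a copy uses $O(Dk\ell\log(k\ell))$ words. ∎

### A.5 Proof of Lemma 3(a)

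**Keys.** Let $\gamma=1/(mt^2)$, $|Q|=6/\gamma$ and $r=\lfloor\gamma\ell\rfloor+1$. A random word in $Q^\ell$ agrees with a fixed word in at least $r$ positions with probability at most
$$\binom\ell r|Q|^{-r}\le(e/6)^r\le2^{-r}.$$
Choosing words greedily, we obtain a set $\mathcal K$ of $2^r$ words, any two of which agree in at most $\gamma\ell$ positions.

**The function.** For $T,Y\subseteq\mathcal K$ define
$$\phi(T,Y)=\begin{cases}\sum_{i=0}^{|T|-1}\max\{m-i,0\}&\text{if }Y=\emptyset,\\[2pt] \min\{m,\ |T\setminus\{c\}|+m\cdot\mathbf 1[c\in T]\}&\text{if }Y=\{c\},\\[2pt] 0&\text{if }|Y|\ge2.\end{cases}$$
Then $0\le\phi\le m^2$. Put $\kappa=m\ell/(2t^2)$ and $\psi(i)=\kappa\,i(4t-i)$.

For a set $X$ of triples and a set $Z$ of keys, write $X_{a,z}=\{c:(a,z,c)\in X\}$ and $Z_{a,z}=\{c\in Z:c_a=z\}$. Define
$$\Phi(X,Z)=\psi(|Z|)+\sum_{a,z}\phi(X_{a,z},Z_{a,z}),\qquad F(X)=\min\Big\{m\ell,\ \min_{|Z|\le2t}\Phi(X,Z)\Big\}.$$

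**Monotonicity.** Each $\Phi(\cdot,Z)$ is monotone, so $F$ is monotone. Since $\psi\ge0$ on $[0,2t]$ and $\Phi(\emptyset,\emptyset)=0$, we have $F(\emptyset)=0$.

**Submodularity of $\Phi$.** View $\Phi$ as a set function on the disjoint union of triples and keys. It suffices to check that its second difference is nonpositive for every pair of distinct elements.

- *Two triples.* Each $\phi(\cdot,Y)$ is a concave function of a nonnegative additive function, and is therefore submodular.
- *A triple and a key.* We need that gains under $\phi(\cdot,Y)$ do not increase as $Y$ grows. The gain of a new element given $T$ is $\max\{m-|T|,0\}$ for $Y=\emptyset$. For $Y=\{c\}$ it lies between $0$ and $m-\phi(T,\{c\})\le\max\{m-|T|,0\}$. For $|Y|\ge2$ it is $0$.
- *Two keys $c\ne c'$.* The term $\psi$ contributes $-2\kappa$. The term for $(a,z)$ contributes only if $c_a=c'_a=z$. It then contributes at most $m^2$, since $\phi$ vanishes once both keys are present. The total is at most $-2\kappa+\gamma\ell m^2=0$.

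**Submodularity of $F$.** Take two sets $X$ and $X'$. If $F(X)=m\ell$, then $F(X\cup X')=F(X)$ and $F(X\cap X')\le F(X')$, as required. The case $F(X')=m\ell$ is symmetric.

Otherwise, let $Z$ and $Z'$ attain the inner minima for $X$ and $X'$. Since $\psi(i)\ge3\kappa t^2>m\ell$ for $t\le i\le2t$, both have fewer than $t$ keys. Thus $|Z\cup Z'|\le2t$, and
$$F(X)+F(X')\ge\Phi(X\cup X',Z\cup Z')+\Phi(X\cap X',Z\cap Z')\ge F(X\cup X')+F(X\cap X').$$

**Property (G1).** Taking $Z=\emptyset$ shows that a single triple has value at most $m$. Let $X=\{(a,c_a,c):a\in[\ell]\}$ and $|Z|\le2t$. The term for $(a,c_a)$ equals $m$ unless some key in $Z\setminus\{c\}$ agrees with $c$ at $a$. At most $\gamma\ell|Z|$ positions are affected. On the other hand, $\psi(|Z|)\ge2t\kappa|Z|\ge m\gamma\ell|Z|$. Hence $\Phi(X,Z)\ge m\ell$, and $F(X)=m\ell$.

**Property (G2).** Suppose that no triple in $X$ has key $c$, and take $Z=\{c\}$. We have $\psi(1)\le2m\ell/t$. The term for $(a,c_a)$ is at most $|X_{a,c_a}|$. Every other nonzero term is at most $|X_{a,z}|+m(m-1)/2$. Summing proves (G2). ∎

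### A.6 Proof of Lemma 3(b)

Let $A=[v]\times[m]$. The graph of a function $[v]\to[m]$ is a subset of $A$ of size $v$. By Hoeffding's inequality, a random graph meets a fixed one in more than $(1+\varepsilon)v/m$ points with probability at most $\exp(-2\varepsilon^2v/m^2)$. Choosing greedily, we obtain a family $\mathcal K$ of $2^{\Theta(v)}$ graphs whose pairwise intersections have size at most $(1+\varepsilon)v/m$.

Let $r=\lceil m/\varepsilon\rceil$, and let $Q$ be the set of axis-parallel lines in $A^r$. Such a line has one free coordinate and $r-1$ fixed coordinates. The triple $(a,z,c)$ covers the $v$ points of the line $z$ whose free coordinate lies in $c$. Let $F$ be $m/v$ times the number of covered points.

The word of a key $c$ lists, in any order, the lines whose fixed coordinates all lie outside $c$. Its length is $\ell=r((m-1)v)^{r-1}$.

**Property (G1).** Each triple has value $m$. A point covered by $(a,c_a,c)$ has exactly one coordinate in $c$, so it determines the line $c_a$. These $\ell$ triples therefore cover disjoint sets.

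**Property (G2).** The points with no coordinate in $c$ have total value
$$\frac mv((m-1)v)^r=\frac{m(m-1)\ell}r\le\varepsilon m\ell.$$
Outside this set, a triple $(a,c_a,c')$ with $c'\ne c$ covers only points whose free coordinate lies in $c\cap c'$. Their value is at most $1+\varepsilon$. Finally, all triples that share a pair $(a,z)$ cover points of one line, which has value $m^2$. ∎

### A.7 Proof of Lemma 4

**The objective.** The dates are the tuples $(a,z_1,\dots,z_p)\in[\ell]\times Q^p$. Any further dates stay unused. A sentence is specified by a date, a *round* $j\in[p]$, a *copy* $i\in[b]$ and a key $c$.

For a set $S$ of sentences, let $\pi_{j,i}(S)$ be the set of triples $(a,z_j,c)$ obtained from its sentences with round $j$ and copy $i$. Put
$$f(S)=\sum_{j=1}^p\sum_{i=1}^bF(\pi_{j,i}(S)).$$
Each summand is $F$ with duplicated elements, so $f$ is monotone and submodular. If $F$ is a coverage function, then $f$ is a coverage function on $pb$ disjoint copies of its universe. Every timeline has value at most $km\ell$.

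**The streams.** Take sets $X^1,\dots,X^p\subseteq\mathcal K$ and keys $c^1,\dots,c^p$. The rounds arrive in order. Round $j$ presents, in a fixed order, all sentences of round $j$ whose key lies in $X^j$ and whose date satisfies
$$z_{j'}=c^{j'}_a\quad\text{for all }j'<j.\tag{9}$$
In particular, rounds $1,\dots,j$ do not depend on $c^j$.

**If $c^j\in X^j$ for all $j$.** Choose the $\ell$ dates $(a,c^1_a,\dots,c^p_a)$. On each of them, take the $b$ sentences with key $c^j$ from every round $j$. This is a timeline, because $pb\le k$. By (G1), its value is $pbm\ell$.

**If $c^j\notin X^j$ for all $j$.** Let $S$ be any timeline. Apply (G2), with key $c^j$, to each $\pi_{j,i}(S)$. By (9), a date can contribute to $\mathrm{off}_{c^j}$ only for the first $j$ with $z_j\ne c^j_a$, and then at most once per copy. Hence
$$f(S)\le pb\,\varepsilon m\ell+(1+\varepsilon)k\ell+Hb\ell=\beta\,pbm\ell.$$

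**Distinguishing the cases.** Choose all $X^j$ and $c^j$ independently and uniformly, and let $y_j=\mathbf 1[c^j\in X^j]$. For $0\le j\le p$, let $\mathcal D_j$ be the distribution of the output conditioned on $y_1=\dots=y_j=1$ and $y_{j+1}=\dots=y_p=0$.

The expectations of $f$ under $\mathcal D_p$ and $\mathcal D_0$ differ by at least $(\alpha-\beta)pbm\ell$. Since $pb\ge k/2$, the total variation distance between these distributions is at least $(\alpha-\beta)/2$.

Suppose that the algorithm keeps $s$ bits. To compare $\mathcal D_{j-1}$ with $\mathcal D_j$, fix its random string and all $X^{j'},c^{j'}$ with $j'<j$. Its state $M$ after round $j$ is then a function of $X^j$. In both distributions, the output is produced from $(c^j,M)$ by the same random procedure.

For uniform $X^j$, the $N$ membership bits are independent. Moreover, $y_j$ is a uniform bit independent of $c^j$. The mutual information therefore satisfies
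$$I(y_j;c^j,M)=\frac1N\sum_{c\in\mathcal K}I(\mathbf 1[c\in X^j];M)\le\frac sN.$$
By Pinsker's inequality, the distributions of $(c^j,M)$ given $y_j=0$ and given $y_j=1$ have distance at most $\sqrt{2s/N}$. Averaging over the fixed choices gives the same bound for $\mathcal D_{j-1}$ and $\mathcal D_j$. Summing over $j$ yields $(\alpha-\beta)/2\le p\sqrt{2s/N}$, as claimed. ∎

### A.8 Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** A guarantee above $1$ is impossible, so assume $h\ge196$. Let $p=\lfloor h/3\rfloor\ge h/4$, and use Lemma 3(a) with $m=t=\lceil\sqrt p\rceil$. Then $|Q|=6m^3\le48p^{3/2}\le h^3$, so $|Q|^p\le h^h\le\Lambda$. Lemma 4 applies with
$$\beta\le\frac2t+\frac4m+\frac{m-1}{2p}\le\frac{6.5}{\sqrt p}\le\frac{13}{\sqrt h}.$$
It gives a bound of $\Omega(N)$ bits. For fixed $k$ and $\Lambda$, we have $N=2^{\Theta(D)}$ and $n=\Theta(DN)$.

**Theorem 3(b).** Use Lemma 3(a) with $m=\lceil\sqrt{2k}\rceil$ and $t=24k$, and Lemma 4 with $p=k$. Put $\Lambda_k=(6mt^2)^k$. Since $m\ge2$,
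$$\beta\le\frac3t+\frac1m+\frac{m-1}{2k}=\frac1{8k}+\sqrt{\frac2k}+\frac{(m-\sqrt{2k})^2}{2km}-\frac1{2k}\le\sqrt{\frac2k}-\frac1{8k}.$$
The conclusion follows as in (a).

**Theorem 3(c).** Use Lemma 3(b) with $m=\lceil\sqrt k\rceil$, and Lemma 4 with $p=k$ and $D=\ell|Q|^k$. We have
$$\frac1m+\frac mk=\frac2{\sqrt k}+\frac{(m-\sqrt k)^2}{km}<\frac{2+1/k}{\sqrt k}.$$
For a sufficiently small fixed $\varepsilon$, the number $\beta$ is also below the right-hand side. Here $D=v^{O(1)}$, $N=2^{\Theta(v)}$ and $n=kDN$. The bound of Lemma 4 is therefore $\Omega(n/D)$, with $D=(\log n)^{O(1)}$. ∎

**Corollary 1.** Choose $m$ and $t$ such that $\varepsilon+(1+\varepsilon)/m<\alpha$ for $\varepsilon=2/t$. Take the gadget of Lemma 3(a) as the objective and all its triples as the corpus, where $(a,z,c)$ has date $(a,z)$.

A subcorpus with fewer than $N=2^{\Omega(\ell)}$ sentences misses some key $c$. On the dates $(a,c_a)$, the full corpus contains a timeline of value $m\ell$, by (G1). By (G2), every timeline of the subcorpus on these dates has value at most $\varepsilon m\ell+(1+\varepsilon)\ell<\alpha m\ell$. ∎
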